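# Subpolynomial Correction Bounds for Locally Trained Threshold Elements of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

The $n$ weights of a threshold element are divided among $k$ modules, each of which sees only its own components of the misclassified patterns. For fixed $n$ and relative gap $\Delta\to0$, a deterministic rule of this kind is constructed which makes $\Delta^{-o(1)}$ corrections in any order of presentation, even with one weight per module. The bound for the error correction algorithm is $\Delta^{-2}$. For two modules of at least four weights each, the best possible bound is shown to be $\exp\big(\Theta(\sqrt{\ln(1/\Delta)})\big)$. Only corrections are counted; storage and computation inside a module are unrestricted.

## 1. INTRODUCTION

An adaptive threshold element (ATE) trained by the error correction algorithm is easy to build because its weights are separate devices. Each needs only its own input and the common error signal. For classes with relative gap $\Delta$ the algorithm makes at most $\Delta^{-2}$ corrections [9]. Schoenborn and Stanke [11] showed that their version of this bound survives when the weights are confined to a sufficient interval, so that each weight can be a saturating counter.

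A central unit which sees whole patterns and uses cutting planes needs only $O(n\ln(1/\Delta))$ corrections for $n$ weights [6, 8]. We ask how much of this exponential difference is the price of separate weights, and how much is only the price of using counters.

Earlier results do not decide this. Maass and Turán [8] proved lower bounds, exponential in the number of Boolean inputs, for distributed rules in which the number of values available to a weight is restricted. Servedio [12] proved lower bounds for particular rules on random examples and conjectured that no local algorithm is efficient. A general account of local rules is given in [1]. The bounds in [2, 15] restrict storage, and the method of [3] divides the variables into blocks which exchange information. For general fixed $n$ we know of no published deterministic local rule whose bound is below every power of $1/\Delta$, and of no lower bound for all local rules above the order $\ln(1/\Delta)$.

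For fixed $n\ge8$ the truth lies strictly between these two orders. In the third part we prove that $\exp(\Omega(\sqrt{\ln(1/\Delta)}))$ corrections are necessary as soon as two groups of at least four weights cannot communicate. The fourth and fifth parts provide the tools for upper bounds. The main observation is that the patterns cannot keep causing errors unless they either reveal something to a module about its own part of the solution, or carry a signal from one module to another. In the sixth part this gives a matching upper bound for two modules. In the seventh part it gives $\Delta^{-o(1)}$ for any number of modules. Digital patterns serve as an example in the eighth part.

Several ingredients are classical: signalling through control actions [14], the idea of secret sharing [13], $\varepsilon$-nets [5], the Johnson argument of list decoding [4], centerpoints [10] and weighted majority [7].

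## 2. PATTERN SPACE AND LOCAL RULES

As in [11], the patterns of the second class are multiplied by $-1$. They are scaled to vectors $y\in\mathbb R^n$ with $|y|\le1$. The classes are *$\Delta$-separable* if some unit vector $u^*$ satisfies

$$u^*\cdot y\ge\Delta\quad\text{for all patterns }y.\tag{1}$$

The $n$ components are divided into $k$ nonempty sets, called *modules*. The part of a vector $v$ belonging to module $j$ is written $v^j$.

**Definition 1.** A *local rule* consists of arbitrary functions $F_1,\dots,F_k$ which determine the weights by

$$w_t^j=F_j(y_1^j,\dots,y_{t-1}^j).\tag{2}$$

A *correction sequence* of the rule is a sequence $y_1,\dots,y_T$ with $|y_t|\le1$ and $w_t\cdot y_t\le0$ for all $t$.

**Definition 2.** For a given division into modules, the *correction bound* $t_g(\Delta)$ is the least number such that some local rule has no longer correction sequence satisfying (1).

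Thus every pattern may be chosen with full knowledge of the rule and its present weights. The error correction algorithm $w_{t+1}=w_t+y_t$ is local with $k=n$.

Unless stated otherwise, $n$ is fixed, $\Delta$ is sufficiently small in terms of $n$, and the constants in $O$, $\Omega$ and $\Theta$ depend only on $n$.

## 3. LOWER BOUND OF CORRECTION STEPS

**Theorem 1.** If the modules can be collected into two groups with at least four weights each, then

$$\log_2t_g(\Delta)\ge(1-o(1))\sqrt{\tfrac13\log_2(1/\Delta)}.\tag{3}$$

In particular this holds for one weight per module and $n\ge8$.

For the proof we regard each group as one module, use four of its components, and set its other inputs to zero. A vector $f\in\mathbb R^4$ is identified with the polynomial $f(\theta)=f\cdot(1,\theta,\theta^2,\theta^3)$. Two facts are needed.

*For every $w\in\mathbb R^4$ there are unit vectors $f_1,f_2,f_3$ orthogonal to $w$ such that, for each $\theta$, at most one of the values $f_i(\theta)$ is negative.*

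Indeed, there is a polynomial $\varphi\ne0$ of degree at most two such that $\varphi$ and $\theta\varphi$ are orthogonal to $w$. If $\varphi$ has real zeros $a<b$, normalize

$$(\theta-a)(\theta-b),\qquad(\theta-a)(\theta-b)^2,\qquad(\theta-a)^2(b-\theta).$$

These are negative on disjoint intervals. Otherwise $\varphi$ does not change sign or is linear. We then use a nonnegative multiple of $\varphi$, respectively $\varphi^2$, three times.

*For a unit vector $f$, the set of $\theta\in[0,1]$ with $|f(\theta)|\le\eta$ has measure at most $10\eta^{1/3}$.*

If its measure is $\rho>0$, the set contains four points at mutual distances at least $\rho/3$. Lagrange interpolation at these points gives $1=|f|\le4\eta\cdot2^3(3/\rho)^3$, and the claim follows.

Now let a local rule and a length $T$ be given. Put

$$L=\lceil\log_24T\rceil,\qquad\eta=(240T)^{-3},\qquad\beta=\eta/4.$$

Choose $\theta_1,\theta_2$ independently and uniformly in $[0,1]$, and let $u^j=(1,\theta_j,\theta_j^2,\theta_j^3)$.

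In each step we form the three polynomials for the present weights of each module, by a fixed prescription. The module receives $y^j=\frac12\beta^{L-\ell}f_i$, where its pair $(\ell,i)$ has the distribution

$$\Pr(\ell,i)=\tfrac13\,2^{-\ell-1},\qquad\ell=0,1,2,\dots,\quad i=1,2,3.\tag{4}$$

Hence $w\cdot y=0$ in every step.

The pairs of the two modules are coupled as follows. In each module call one index *bad*, in such a way that the two other, *good*, indices have $f_i(\theta_j)\ge0$. Under (4) the types $(\ell,\text{bad})$ and $(\ell+1,\text{good})$ have equal probability. Call them partners, and call $(0,\text{good})$ its own partner. Draw the type of module 1 according to (4) and give module 2 the partner type. For a good type choose one of the two good indices at random.

Whatever $\theta_1,\theta_2$ and the past are, the pair of either module has distribution (4). The sequence of pairs of module $j$ is therefore independent of $\theta_j$. By (2), so are its weights and its polynomials. Consequently the probability that $|f_i(\theta_j)|\le\eta$ for some $i$, $j$ and step is at most $60T\eta^{1/3}=1/4$. The probability that some level $\ell$ exceeds $L$ is at most $T2^{-L}\le1/4$.

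Take an outcome in which neither happens. Then $|y|\le1$ in every step. If both types are $(0,\text{good})$, then $u\cdot y\ge\beta^L\eta=4\beta^{L+1}$. For the types $(\ell,\text{bad})$ and $(\ell+1,\text{good})$, the bound $|f_i(\theta)|\le2$ gives

$$u\cdot y\ge\tfrac12\beta^{L-\ell-1}\eta-\beta^{L-\ell}=\beta^{L-\ell}\ge4\beta^{L+1}.$$

Since $|u|\le\sqrt8$, we have a correction sequence of length $T$ with gap at least $\beta^{L+1}$. Finally $\log_2\beta^{-L-1}=(3+o(1))(\log_2T)^2$, which proves (3). ∎

The same proof applies if all modules are also told the value $w\cdot y$, because it is always zero.

## 4. SEARCH WITH ADVICE

From now on $\delta=\Delta/8$ and $\Lambda=\ln(1/\delta)$. All distributions have finite support.

A *query* is a point $w\in[-1,1]^n$, of which module $j$ chooses $w^j$. An *answer* is a vector $y$ with $|y|\le1$ whose components are multiples of $\delta/(2n)$. It has $O(\Lambda)$ bits, and module $j$ receives $y^j$. A point $u\in[-1,1]^n$ is *admissible* if

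$$(u-w)\cdot y\ge\delta\tag{5}$$

for all queries and their answers.

**Definition 3.** A *search* is a finite binary tree with a fixed number of queries at each node. Each module computes its part of a query from its own parts of the earlier answers on the path from the root. To each leaf belongs a set of volume at most $2^n\delta^{n+1}$, which may depend on all answers on the path. An *adviser*, who knows $u$ and the answers so far, must be able to choose the branches so that the final set contains $u$ whenever $u$ remains admissible.

We regard the choices of the adviser as bits announced to all modules, and describe only what happens under correct advice. On other branches undefined parts of queries are taken as zero, and undefined or oversized final sets as empty. Paths exceeding the stated bounds are cut off.

**Lemma 1.** A search with $A\le\Lambda$ advice bits and at most $R$ queries on each path yields a local rule which makes fewer than $2^{A+1}R$ corrections on $\Delta$-separable classes. Its weights are integers of absolute value at most

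$$w_g=\lceil4\sqrt n/\Delta\rceil.\tag{6}$$

*Proof.* The modules visit all nodes in a fixed order, parents first. The number of past corrections tells each module the present node. To ask $w$, they use $w_gw$ rounded to the nearest integers. The next misclassified pattern, truncated toward zero, is the answer.

Such a pattern satisfies $w\cdot y\le\sqrt n/(2w_g)\le\delta$. Every $u$ in the ball of radius $\delta$ about $u^*/2$ satisfies $u\cdot y\ge3\delta$. Truncation changes $(u-w)\cdot y$ by at most $\delta$. Hence the whole ball is admissible.

If the visit were completed, the sets of the at most $2^A$ leaves would cover this ball. Their total volume is at most $2^{\Lambda+n}\delta^{n+1}=o(\delta^n)$, which is too small. ∎

A *region* is a compact convex set $E\subseteq[-1,1]^d$, $d\le n$, of volume greater than $\delta^{n+1}$. Let $\sqrt\Lambda\le m\le\Lambda$. A *grid of fineness $m$* for $E$ is a list of

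$$G=\lceil5e^{3m}\rceil^n$$

points of $[-1,1]^d$ with coordinates of $O(\Lambda)$ bits, such that every point of $E$ differs from one of them by a vector in $e^{-3m}(E-E)$. Repetitions are allowed.

To obtain a grid, take a maximal $\frac12e^{-3m}$-separated subset of $E$ in the norm with unit ball $E-E$. By comparison of volumes it has at most $G$ points. They can be rounded to $O(\Lambda)$ bits because $E-E$ contains a ball of radius $\Omega(\delta^{n+1})$. We fix one grid for every $E$ and $m$.

A *slab* is the closed set between two parallel hyperplanes. It is *thin* if it contains at most the fraction $e^{-m}$ of the volume of $E$.

**Lemma 2.** If $F\subseteq E$ lies in no thin slab, there are $v_0,\dots,v_d\in F$ such that, however they are numbered, some grid point is a convex combination $\sum\lambda_iv_i$ with $\lambda_0\ge\frac12$ and $0<\lambda_i\le2e^{-m}$ for $i\ge1$.

*Proof.* The set $F$ lies in no hyperplane. Choose a simplex with vertices in $F$ whose volume is at least half the supremum of such volumes. Its barycentric coordinates satisfy $|\lambda_i|\le2$ on $F$, so the slabs $|\lambda_i|\le2$ are not thin.

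In any direction, the volume of a convex body is at least its width times its largest cross-section divided by $d$. Hence each $\lambda_i$ varies over $E$ by at most $4de^m$. Take the point with $\lambda_1=\dots=\lambda_d=e^{-m}$ and a grid point approximating it. These coordinates change by at most $4de^{-2m}\le\frac12e^{-m}$. ∎

We shall use the $\varepsilon$-net theorem [5]: for a set system of bounded Vapnik–Chervonenkis dimension, a distribution and $0<\beta\le\frac12$, there are $O(\beta^{-1}\ln\beta^{-1})$ points meeting every set of the system which has measure at least $\beta$. It has two consequences in $\mathbb R^d$.

**(N1)** From any finite list of slabs one can select $O(\beta^{-2})$ slabs which cover every point lying in at least the fraction $\beta$ of the list. Here the theorem is applied to the sets of slabs containing a given point.

**(N2)** For any distribution there are $\beta^{-O(1)}$ open halfspaces such that every open halfspace differs from one of them on a set of measure less than $\beta$. Here one takes a net for the symmetric differences of halfspaces, and one halfspace for each subset which halfspaces cut from the net.

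## 5. SHRINKING A REGION OR TRANSMITTING A MESSAGE

Suppose that some modules contribute negative terms to the sum (5), so that another module has to compensate. When that module comes very close to its part of $u$, it can compensate only through an unusually large input, and this discloses the location. The alternative is that the inputs of the other modules react to its position. In that case its movements can carry a message. We now make this precise.

Define

$$H_0=1,\qquad K_j=5\cdot4^nH_{j-1},\qquad H_j=12nK_j\qquad(j=1,\dots,n),$$

$$\alpha=\frac{\ln(16nK_n)}{\sqrt\Lambda},\qquad\varepsilon=\delta^\alpha=e^{-\Theta(\sqrt\Lambda)}.$$

Write $[z]_+=\max(z,0)^\alpha$ and $[z]_-=[-z]_+$. Since $\alpha\le1$, subadditivity gives

$$\sum_lz_l\ge0\quad\Longrightarrow\quad[z_i]_-\le\sum_{l\ne i}[z_l]_+.\tag{7}$$

For a point $w$ and a random vector $x$ put

$$p(v)=\mathbb E[(v-w)\cdot x]_+,\qquad q(v)=\mathbb E[(v-w)\cdot x]_-.\tag{8}$$

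If $w$ is a convex combination $\sum\lambda_iv_i$, the numbers $\lambda_i(w-v_i)\cdot x$ have sum zero. Then (7) yields

$$\lambda_i^\alpha p(v_i)\le\sum_{l\ne i}\lambda_l^\alpha q(v_l).\tag{9}$$

**Lemma 3.** Fix $j$. Let a distribution of $x$ be given for each point $a=1,\dots,G$ of a grid for $E$, and let $p_a,q_a$ be the corresponding functions (8). Call $v\in E$ *exceptional* if there is $s>0$ such that

$$p_a(v)\ge s\quad\text{and}\quad q_a(v)\le K_js+p_a(v)/H_j\qquad\text{for all }a.\tag{10}$$

Then all exceptional points lie in one thin slab.

*Proof.* Otherwise take exceptional points $v_0,\dots,v_d$ as in Lemma 2. Number them so that $v_0$ has the largest value of $s$. With this $s$ the second inequality in (10) holds for all of them.

At the grid point given by Lemma 2 write $P_i=p_a(v_i)$ and $Q_i=q_a(v_i)$. For $i\ge1$,

$$\kappa_i=(\lambda_i/\lambda_0)^\alpha\le4e^{-\alpha m}\le\frac1{4nK_j}.$$

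Put $X=\sum_{i\ge1}\kappa_iQ_i$. From (9) and (10) we obtain in turn

$$0<s\le P_0\le X,\qquad Q_0\le2K_jX,\qquad\kappa_iP_i\le Q_0+X\le3K_jX.$$

Therefore

$$X\le\sum_{i\ge1}\big(\kappa_iK_js+\kappa_iP_i/H_j\big)\le X/4+X/4,$$

a contradiction. ∎

**Lemma 4.** For every message length $M\ge1$ there are $N\le Me^{O(m)}$ and words $c_\mu\in\{1,\dots,G\}^N$, $\mu\in\{0,1\}^M$, each containing all symbols equally often, with the following property.

Let $\nu_1,\dots,\nu_N$ be any distributions in $\mathbb R^d$, $d\le n$. Let $\nu$ be their mean and $\nu_{\mu,a}$ their mean over the positions $t$ with $c_\mu(t)=a$. Call $\mu$ *audible* if

$$|\nu_{\mu,a}(\mathcal H)-\nu(\mathcal H)|>\varepsilon^3\tag{11}$$

for some symbol $a$ and some open halfspace $\mathcal H$. Then at most $e^{O(m)}$ messages are audible. This bound does not depend on $M$.

*Proof.* Use positions $(\rho,e)\in\{1,\dots,N_0\}\times\mathbb Z_G$ and put $c_\mu(\rho,e)=e+\xi_\mu(\rho)$, with independent uniform $\xi_\mu(\rho)\in\mathbb Z_G$. Let $\chi_{\mu,a}$ be the indicator of $c_\mu=a$ minus $1/G$, and let $\eta=\varepsilon^3/(2G)$. Inner products are means over the positions.

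For $\mu\ne\mu'$, the product $\langle\chi_{\mu,a},\chi_{\mu',a'}\rangle$ is a mean of $N_0$ independent variables in $[-1,1]$ with expectation zero. By Hoeffding's inequality, for $N_0=O((M+\ln G)\eta^{-4})$ the words can be fixed so that all these products have absolute value at most $\eta^2/2$.

Apply (N2) to $\nu$ with $\beta=\varepsilon^3/(4G)$. Since $\nu_{\mu,a}\le G\nu$, an audible message satisfies (11) with $\varepsilon^3/2$ for one of the $e^{O(m)}$ selected halfspaces. For such a halfspace and $f(t)=\nu_t(\mathcal H)$, this means $|\langle f,\chi_{\mu,a}\rangle|\ge\eta$.

Suppose that $L$ messages have this property for the same $f$. Adding one function $\pm\chi_{\mu,a}$ for each of them and applying the Cauchy–Schwarz inequality gives $L^2\eta^2\le L+L^2\eta^2/2$. Hence $L\le2/\eta^2=e^{O(m)}$. ∎

Now consider $h\le n$ modules and an admissible $u$. For each query put

$$z_0=-\delta,\qquad z_l=(u^l-w^l)\cdot y^l\quad(l=1,\dots,h).$$

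For a set $B$ of queries, let $p_l(B)$ and $q_l(B)$ be the means of $[z_l]_+$ and $[z_l]_-$ over $B$. The averaged quantities lie between $0$ and $(2\sqrt n)^\alpha\le2$, and $p_0=0$, $q_0=\varepsilon$.

**Definition 4.** The set $B$ has a *$j$-deficit* if, for some $i\in\{0,\dots,j\}$,

$$\Phi_{j,i}(B)=q_i(B)-2^{n-j}\sum_{l\le j,\ l\ne i}p_l(B)-\frac{p_i(B)}{H_j}\ \ge\ \varepsilon_j,\qquad\text{where }\varepsilon_j=16^{-j}\varepsilon^2.\tag{12}$$

Every nonempty set has a $0$-deficit. By (5) and (7), no set has an $h$-deficit.

Let module $j$ have a region $E_j\ni u^j$, a grid of fineness $m$ and a message $\mu$. A *block* for module $j$ is a set $B$ of queries, divided into parts $B_1,\dots,B_N$ of equal size, such that:

- the modules $1,\dots,j-1$ keep their parts of the query constant on $B$;
- on $B_t$, module $j$ uses the grid point with number $c_\mu(t)$.

Let $B(a)$ be the union of the parts with $c_\mu(t)=a$. Module $j$ applies Lemma 3 to the distributions of $y^j$ on the sets $B(a)$ and obtains a thin slab $\Sigma(B)$. Each module $l<j$ applies Lemma 4 to the distributions of $y^l$ on the parts $B_t$ and obtains a list $\mathcal M_l(B)$ of audible messages. Both computations use only the module's own data.

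**Lemma 5.** If a block $B$ for module $j$ has a $(j-1)$-deficit, then at least one of the following holds:

(a) $u^j\in\Sigma(B)$;

(b) $\mu\in\mathcal M_l(B)$ for some $l$ with $1\le l<j$;

(c) at least the fraction $\varepsilon_j/(2G)$ of the parts $B_t$ have a $j$-deficit.

*Proof.* Suppose that (a) and (b) fail. For $1\le l<j$ the vector $u^l-w^l$ is constant on $B$. Thus, for $\tau\ge0$, the set of $y^l$ with $[z_l]_\pm>\tau$ is an open halfspace or empty. Since $\mu$ is not audible, integration over $\tau$ shows that $p_l$ and $q_l$ change by at most $2\varepsilon^3$ on passing from $B$ to any $B(a)$.

Let $i$ give the $(j-1)$-deficit and put $D=q_i(B)\ge\varepsilon_{j-1}$. By (12),

$$2^{n-j}\sum_{l<j,\ l\ne i}p_l(B)+\frac{p_i(B)}{H_j}\le\frac D2,\qquad\sum_{l<j}p_l(B)\le H_{j-1}D.$$

Put $s=D/2^{n+2}$. The point $u^j$ is not exceptional, so one of the inequalities (10) fails for some $a$. If $p_j(B(a))<s$, then

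$$\Phi_{j,i}(B(a))\ge D-D/2-D/4-O(\varepsilon^3).$$

If $q_j(B(a))>K_js+p_j(B(a))/H_j$, then

$$\Phi_{j,j}(B(a))\ge K_js-2^nH_{j-1}D-O(\varepsilon^3)\ge D/4-O(\varepsilon^3).$$

In either case the value is at least $D/8\ge2\varepsilon_j$. It is the mean of the corresponding values on the parts of $B(a)$, and these do not exceed $2$. Hence at least the fraction $\varepsilon_j/2$ of these parts have a $j$-deficit. Since $B(a)$ contains the fraction $1/G$ of all parts, (c) follows. ∎

## 6. UPPER BOUND FOR TWO MODULES

**Theorem 2.** For two modules there is a local rule, with integer weights bounded by (6), which makes at most $\exp(O(\sqrt{\ln(1/\Delta)}))$ corrections on $\Delta$-separable classes.

In the proof all grids have fineness $m=\sqrt\Lambda$. We first construct an *attempt* of module 2 to send a message $\mu$ of $M$ bits. It uses $Me^{O(m)}$ queries and has at least one of two outcomes:

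- $O(1)$ advice bits give module 2 a thin slab containing $u^2$;
- $\mu$ belongs to a list of at most $L=e^{O(m)}$ messages, which module 1 computes without advice. The bound $L$ does not depend on $M$.

*The attempt.* Let $d$ be the dimension of module 1. This module takes a $\delta^2$-dense set $V\subset[-1,1]^d$ of $e^{O(\Lambda)}$ points and gives each point mass one. Then $S=\lceil(4d+4)\ln|V|\rceil$ blocks for module 2 are asked, each part being a single query.

Before each block, module 1 chooses $w^1$ in the convex hull of every subset of $V$ which carries more than the fraction $d/(d+1)$ of the mass. Any $d+1$ such subsets intersect, so this point exists by Helly's theorem. After the block it computes (8) for the observed distribution of $y^1$. It halves the mass of every $v$ with $p(v)\le dq(v)$.

The point $w^1$ is not in the convex hull of the remaining points. Otherwise it would be a convex combination of at most $d+1$ of them, and summing (9) would give $\sum\lambda_i^\alpha p(v_i)\le d\sum\lambda_i^\alpha q(v_i)$, contrary to $p(v_i)>dq(v_i)$. Hence at least the fraction $1/(d+1)$ of the mass is halved.

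After $S$ blocks the total mass is at most

$$|V|e^{-S/(2d+2)}\le e^{-S/(4d+4)}.$$

Every point has therefore been halved at least $S/(4d+4)$ times. Apply this to a point within $\delta^2$ of $u^1$. In at least the fraction $1/(4d+4)$ of the blocks we obtain

$$p_1(B)\le dq_1(B)+(d+1)\varepsilon^2.\tag{13}$$

Each such block has a $1$-deficit. If $p_1\le2^{-n}\varepsilon$, then $\Phi_{1,0}\ge\varepsilon/2$. Otherwise (13) gives $q_1\ge p_1/(2n)$, and so $\Phi_{1,1}\ge p_1/(4n)\ge\varepsilon_1$.

Apply Lemma 5 to these blocks with $j=h=2$. Case (c) is impossible. If (b) occurs even once, $\mu$ lies in the union of the $S$ lists of module 1. Otherwise $u^2$ lies in a constant fraction of the $S$ slabs, and by (N1) the adviser can name a slab containing it with $O(1)$ bits. These are the two outcomes.

*The search.* Each module keeps a region $E_j\ni u^j$, initially its whole cube. There is also an *archive* of queries and answers, initially empty, of which each module stores its own parts. Let $U$ be the set of points of $[-1,1]^n$ satisfying (5) for the archive. It is convex, contains $u$, and contains no archived query.

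In each round both modules attempt to send their parts of the archive. If one attempt has the first outcome, the adviser announces this and names the slab. The sender intersects its region with that slab.

Otherwise the adviser announces that both lists contain the true message. He does not say which entries are true. Instead the modules run through all $L^2$ pairs of list positions. For each pair, each module completes the archive by its own list entry, computes the resulting set $U$, and asks its parts of the $G$ points of the grid for this set. All $L^2G$ queries are added to the archive with their answers.

For the pair of true entries, these queries form a grid for the true $U$. The new $U$ is convex and contains no point of this grid. By Lemma 2 it lies in a slab which is thin for the old $U$.

Every round therefore reduces the volume of $E_1$, $E_2$ or $U$ by a factor of at least $e^m$. The adviser stops as soon as one of these volumes is at most $\delta^{n+1}$. The final set is $U$, or the set of points of $[-1,1]^n$ whose $j$th part lies in $E_j$.

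There are $O(\sqrt\Lambda)$ rounds with $O(1)$ advice bits each. Since $L$ does not depend on the message length, the archive never exceeds $e^{O(m)}$ bits, and each path has $e^{O(m)}$ queries. Lemma 1 now gives the theorem. ∎

Together with Theorem 1 we obtain:

**Corollary 1.** For fixed $n$ and two modules of at least four weights each,

$$t_g(\Delta)=\exp\Big(\Theta\big(\sqrt{\ln(1/\Delta)}\big)\Big).\tag{14}$$

## 7. UPPER BOUND FOR ANY NUMBER OF MODULES

**Theorem 3.** For every division into $k\le n$ modules there is a local rule, with integer weights bounded by (6), which makes at most

$$\exp\Big(O\big((\ln(1/\Delta))^{1-\frac1{k(k+1)}}\big)\Big)=\Delta^{-o(1)}\tag{15}$$

corrections on $\Delta$-separable classes.

With more than two modules we cannot prescribe who hears whom. We shall show that either a region shrinks or messages pass around some cycle of modules. The members of a cycle can then imitate one larger module.

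A *batch* is a list of queries all of which are determined before any of them is answered.

**Lemma 6.** Let $h$ modules be given in some order, each with a region $E_j\ni u^j$ and a message of $M$ bits. Let $m_0=1$ and $\sqrt\Lambda\le m_1\le\dots\le m_h\le\Lambda$. There is a batch of $M^he^{O(m_h)}$ queries after which, for some $j$, one of the following holds:

(A) $O(m_{j-1})$ advice bits give module $j$ a slab which contains $u^j$ and at most the fraction $e^{-m_j}$ of the volume of $E_j$;

(B) $O(m_h)$ advice bits give the message of module $j$ to some module $l<j$.

*Proof.* Module $j$ takes a grid of fineness $m_j$ with $G_j$ points, and the word of length $N_j$ which Lemma 4 assigns to its message. There is one query for every $(t_1,\dots,t_h)$ with $1\le t_j\le N_j$. In it, module $j$ uses the grid point named at position $t_j$ of its word. The queries with given $t_1,\dots,t_{j-1}$ form a block for module $j$. For $j<h$ its parts are blocks for module $j+1$.

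Put $\beta_0=1$ and $\beta_j=\beta_{j-1}\varepsilon_j/(4G_j)$, so that $\beta_j\ge e^{-O(m_j)}$. Suppose that, for every $j$, cases (a) or (b) of Lemma 5 occur in less than the fraction $\beta_{j-1}/2$ of the blocks for module $j$. By induction and case (c), at least the fraction $\beta_j$ of the sets with given $t_1,\dots,t_j$ then have a $j$-deficit. For $j=h$ this is impossible.

Hence for some $j$, either case (a), or case (b) with one fixed $l$, occurs in at least the fraction $\beta=\beta_{j-1}/(2h)$ of the blocks.

In the first case module $j$ applies (N1) to its slabs. The adviser names one of the $O(\beta^{-2})$ selected slabs, which gives (A).

In the second case module $l$ collects the messages occurring in at least the fraction $\beta$ of its lists. There are at most $e^{O(m_j)}/\beta$ of them. The adviser names the true one, which gives (B). ∎

For the proof of Theorem 3 put $r=\Lambda^{1/(k(k+1))}$ and $\sigma_h=h(h+1)/2$. We show by induction on $h\le k$:

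*For every division of the $n$ components into $h$ modules there is a search in which each path has $O(r^{\sigma_h})$ batches, $e^{O(\Lambda/r)}$ queries and $O(\Lambda/r)$ advice bits.*

For $h=k$ this statement and Lemma 1 give (15).

*Simulated searches.* For every set $Z$ of at least two modules, let $\Pi_Z$ be the search given by the induction hypothesis when $Z$ is merged into one module. For $h=1$ there are no such sets.

We simulate all $\Pi_Z$ side by side, beginning with the first batch of each. Every member of $Z$ keeps a copy of the state of the merged module. After a batch, $\Pi_Z$ waits until every member of $Z$ knows the parts of the answers received by all members. Then the advice of $\Pi_Z$ is given and its next batch is asked.

The message of a module consists of all parts of answers to waiting batches which it knows. Its length is $e^{O(\Lambda/r)}$.

*Rounds.* Each module keeps a region containing its part of $u$, initially its whole cube. In each round Lemma 6 is applied to all $h!$ orders of the modules. The module in position $j$ uses

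$$m_j=\Lambda r^{\,j-1-\sigma_h}.\tag{16}$$

Here $m_1\ge\sqrt\Lambda$ and $m_h=\Lambda r^{-1-\sigma_{h-1}}\le\Lambda/r$. The answers to these queries are never included in messages.

If some order has outcome (A), the adviser announces it, and the module concerned intersects its region with the slab. Nothing else is done in this round.

Otherwise every order has outcome (B). For each order draw an arrow from the sender to the receiver. The resulting graph has a directed cycle. If it had none, there would be an order in which all arrows point forward, whereas the arrow drawn for that order points backward.

The adviser announces a cycle and lets each of its members decode the message of its predecessor. Let $Z$ be the vertex set of the cycle. Every part of an answer known to some but not all members of $Z$ becomes known to at least one more. Therefore $\Pi_Z$ can proceed after every $|Z|-1$ rounds with this vertex set. All modules know when this happens, because the cycles are announced.

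The adviser stops when some $\Pi_Z$ has finished or some region has volume at most $\delta^{n+1}$. In either case we have a final set as required by Definition 3.

*Counting.* The numbers $m_j$ used in rounds of type (A) have sum $O(\Lambda)$, since each reduces the logarithm of a volume by at least $m_j$. There are thus $O(\Lambda/m_1)=O(r^{\sigma_h})$ such rounds. Each costs $O(m_{j-1})=O(m_j/r)$ advice bits, and together they cost $O(\Lambda/r)$.

Each $\Pi_Z$ has $O(r^{\sigma_{h-1}})$ batches, and there are fewer than $2^h$ sets $Z$. Hence there are $O(r^{\sigma_{h-1}})$ rounds of type (B). By (16) they cost

$$O(r^{\sigma_{h-1}}m_h)=O(\Lambda/r)$$

advice bits. The simulated searches need $O(\Lambda/r)$ bits of their own. Altogether there are $O(r^{\sigma_h})$ batches, each of $e^{O(\Lambda/r)}$ queries. The induction is complete. ∎

The correction bounds of Theorems 2 and 3 do not require advance knowledge of $\Delta$. One runs the rules for successively halved gaps, each until its bound is exceeded. This costs a factor $O(\ln(1/\Delta))$.

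Some restriction on $n$ is necessary, as the following argument for one weight per module shows. Let $A_1$ consist of $2^n-1$ steps, and construct the inputs of the weights $i=1,\dots,n$ one after another. In the steps of $A_i$ give weight $i$ an input $\pm1$ with $w_iy_i\le0$, and in the other steps give it zero. Let $s_i$ be a most frequent sign, and let $A_{i+1}$ consist of the steps with the opposite sign. Then $A_{n+1}$ is empty, and $u_i=s_i2^{i-1}$ gives $u\cdot y=1$ in every step. So $2^n-1$ corrections can be forced at the gap $2^{-n}/\sqrt n$.

## 8. EXAMPLE: DIGITAL PATTERNS

Let $n\ge8$ be fixed. Let the patterns be integer vectors with components of absolute value at most $2^b$, and assume only linear separability. By Cramer's rule the system $u\cdot y\ge1$ has a solution with $|u|\le2^{O(b)}$. After scaling, $\Delta\ge2^{-O(b)}$, so Theorems 2 and 3 apply.

The lower bound carries over as well. In the proof of Theorem 1 take $\Delta=2\sqrt n\,2^{-b}$ and multiply each pattern by $2^b$. Before presenting it, round each component downward if its weight is positive and upward otherwise. The rounding uses only the module's own data, so the independence argument is unchanged. The inequalities $w\cdot y\le0$ and $u\cdot y>0$ are preserved. Table 1 collects the results.

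**Table 1.** Corrections for word length $b\to\infty$ and fixed $n\ge8$

| training device | necessary | sufficient |
|---|---|---|
| error correction algorithm [9, 11] | | $2^{O(b)}$ |
| best rule with one weight per module | $2^{\Omega(\sqrt b)}$ | $2^{O(b^{1-1/(n(n+1))})}$ |
| best rule with two modules of at least four weights | $2^{\Omega(\sqrt b)}$ | $2^{O(\sqrt b)}$ |
| central unit [8] | | $O(b)$ |

The lower bounds remain valid if the ATE has an additional threshold weight which depends only on the past class labels, and all modules see these labels. In each step we choose the label for which the threshold term of $w\cdot y$ is not positive, and we give the solution the threshold zero. The labels then form a sequence fixed in advance.

## 9. SUMMARY

For a fixed number of weights, the correction bound $\Delta^{-2}$ is not forced by the separation of the weights. Modules which never see each other's inputs can be trained deterministically with $\Delta^{-o(1)}$ corrections (15), using integer weights in an interval of order $1/\Delta$ (6). The logarithmic bound of a central unit, and every power of it, is unattainable once two groups of at least four weights are separated (3). For two such modules the logarithm of the correction bound is determined up to a constant factor (14).

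The rules store long histories and their constants are large, so they are not proposed as circuits. For three or more modules the order of $\ln t_g$ between (3) and (15) remains open.
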